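\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\arccosh}{\operatorname{arccosh}}

\title{The convergence law of Schwarz-preconditioned conjugate gradients for Toeplitz sequences with a zero of fractional order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to leading order, the worst-case convergence curve of the conjugate gradient method with block Jacobi or additive Schwarz preconditioning, in exact arithmetic, for the dense Toeplitz matrices generated by $|1-e^{i\theta}|^{2\alpha}g(\theta)$. Here $0<\alpha<1$ and $g$ is even, positive and Lipschitz. The number $\nu$ of subdomains, their proportions, and the overlap in grid points are fixed. After $t(\nu-1)\log n$ steps, the relative error in the energy norm is
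\[
n^{-(\nu-1)(\Phi(t)-\Delta)_++o(1)},\qquad \Delta=(2\alpha-1)_+,
\]
where $\Phi$ depends only on $\alpha$ and is given explicitly through a complete elliptic integral. The upper bound holds for all $\alpha$ and the lower bound for all $\alpha\le1/2$. For $\alpha>1/2$ the lower bound requires an explicit matrix of order $\nu-1$ to have simple eigenvalues. This is automatic for $\nu\le3$ and, for each partition, excludes at most finitely many $\alpha$. For the symbol $|\theta|$, the error begins to decay like a power of $n$ after $(\nu-1)\pi^{-1}\log n$ steps, and not before. We also prove that the symmetrized multiplicative method attains the same upper bound in half as many steps, and that this is sharp for two subdomains. The main step is to show that outliers created by different interfaces stay apart, even when the subdomains are equal.
\end{abstract}

\section{Introduction}

Schwarz preconditioners replace a large linear system by a few local ones \cite{TW}. Rifqui, Ratnani and Serra-Capizzano \cite{partI,partII} recently studied them with the theory of generalized locally Toeplitz (GLT) sequences; see also \cite{GLH,GRS}. If $\{A_n\}_n$ has an a.e.\ invertible GLT symbol and the relative overlap vanishes, then $\{P_n^{-1}A_n\}_n\sim_{\mathrm{GLT}}1$. In the positive definite case, all but $o(n)$ eigenvalues are therefore close to $1$.

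The purpose of such an analysis is to predict the number of Krylov iterations. That number is decided by the remaining $o(n)$ eigenvalues, which the symbol does not see, as is pointed out in \cite{partI,partII}. The first experiment of \cite{partI} shows the difficulty. For the full Toeplitz matrices $T_n(|\theta|)$, the iteration count of the preconditioned conjugate gradient (PCG) method rises slowly with $n$, and rises faster when there are more subdomains. The preconditioned symbol is $1$ throughout.

Several classical tools give upper bounds. For operators of order one, domain decomposition theory gives condition numbers $O(\log^2n)$ (see \cite{Tran} for boundary elements), hence $O(\log^2n)$ iterations for a tolerance $n^{-\gamma}$. Finitely many outliers can be treated as in \cite{AL}. Without overlap, Kaporin's determinant bound \cite{Kaporin} and the Fisher--Hartwig formula give $O(\log n)$ iterations. None of these identifies the actual count.

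Sharp convergence curves were obtained by Beckermann and Kuijlaars \cite{BK1,BK2}, using Rakhmanov's constrained equilibrium problem \cite{Rakh}. Their theory concerns iteration numbers proportional to $n$. It takes the eigenvalue distribution as an input, and its sharpness requires a separation hypothesis on the eigenvalues. We use their ideas on the scale $\log n$, where both inputs have to be established.

The form of the distribution is suggested by Hankel theory. The angles between two adjacent half-lines are described by a Hankel operator \cite{Peller}, and truncated Hankel matrices whose symbols have jumps have a logarithmic eigenvalue density \cite{Widom,Fedele}. Separation is the real obstacle. All $\nu-1$ interfaces look the same locally, so they might create almost identical outliers, which PCG would remove together. We prove that, away from a countable set of spectral values, this does not happen for any partition.

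\subsubsection*{Main Contributions}

Let $A_n=T_n(f)$, where $f=|1-e^{i\theta}|^{2\alpha}g$ with $0<\alpha<1$ and $g$ even, positive and Lipschitz. Fix $\nu\ge2$ subdomains and an overlap of $\delta\ge0$ grid points. All statements on PCG concern the worst right-hand side, the energy norm and exact arithmetic.

\begin{itemize}
\item With additive Schwarz preconditioning, the number of steps needed to reach the tolerance $n^{-\gamma}$, $\gamma>0$, is asymptotic to
\[
(\nu-1)\,\Phi^{-1}\Big((2\alpha-1)_++\frac{\gamma}{\nu-1}\Big)\log n,
\]
with $\Phi$ as in Definition~\ref{def:Phi}. The constant does not depend on $g$, on $\delta$, or on the position of the interfaces. For $\alpha>1/2$, the lower bound uses the simplicity condition of Lemma~\ref{lem:G}. See Theorem~\ref{thm:main} and Corollary~\ref{cor:count}.

\item For every $\alpha>1/2$ and every partition, the error itself converges to an explicit staircase on the time scale $\log n$. This gives the asymptotic count for every fixed tolerance other than the finitely many step heights.

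\item The symmetrized multiplicative method needs asymptotically at most half the number of steps displayed above, and exactly half when $\nu=2$ (Theorem~\ref{thm:mult}).
\end{itemize}

To our knowledge, iteration counts with matching leading constants were not previously available for these matrices, even for two subdomains.

\subsubsection*{Organization of the Work}

Section~\ref{sec:setting} describes the preconditioners, and Section~\ref{sec:tools} collects the known results that we use. In Section~\ref{sec:outliers} we construct separated outliers by matching a lattice problem at each interface with a continuous problem on the whole domain. A determinant identity then shows that they account for the whole distribution. Section~\ref{sec:pcg} proves the convergence law. Sections~\ref{sec:examples} and~\ref{sec:end} contain examples and conclusions.

\section{Block Schwarz preconditioners for full Toeplitz matrices}\label{sec:setting}

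The following assumptions hold throughout.
\begin{itemize}
\item \textbf{The matrices.} $A_n=T_n(f)=[f_{j-l}]_{j,l=0}^{n-1}$, where the $f_j$ are the Fourier coefficients of $f(\theta)=|1-e^{i\theta}|^{2\alpha}g(\theta)$. Here $0<\alpha<1$, and $g$ is even, positive, $2\pi$-periodic and Lipschitz. We normalize $g(0)=1$. This class contains $|\theta|^{2\alpha}$.

\item \textbf{The subdomains.} The integers $\nu\ge2$, $\delta\ge0$ and the points $0=x_0<\dots<x_\nu=1$ are fixed, and $I_i=(x_{i-1},x_i)$. Given integers $b_k=nx_k+O(1)$ with $b_0=0$ and $b_\nu=n$, we put
\[
J_i=\{b_{i-1}-\delta,\dots,b_i-1+\delta\}\cap\{0,\dots,n-1\}.
\]
The size $n$ runs through any sequence tending to infinity.
\end{itemize}
We write
\[
N=(\nu-1)\log n,\qquad q=\sin\pi\alpha,\qquad \beta=\min(\alpha,1-\alpha),\qquad \Delta=(2\alpha-1)_+=\alpha^2-\beta^2 .
\]

Let $R_i$ be the restriction to $J_i$. The \textbf{block additive Schwarz preconditioner} is given by
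\[
P_n^{-1}=\sum_{i=1}^\nu R_i^T(R_iA_nR_i^T)^{-1}R_i .
\]
For $\delta=0$ it is the \textbf{block Jacobi preconditioner}. The eigenvalues of $P_n^{-1}A_n$ are denoted by $0<\lambda_1\le\dots\le\lambda_n\le\nu$. We let $E_n(k)$ be the largest relative error in the $A_n$-norm after $k$ PCG steps, the maximum being taken over all initial errors.

We identify a sequence $(u_j)$ with $\sum u_j\zeta^j$, $\zeta=e^{i\theta}$, and work in the Hilbert space $H$ with inner product
\[
\langle u,v\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}u\,\overline v\,f\,d\theta
\]
and norm $\|\cdot\|$. If $v$ is supported on $R$ consecutive integers, then $|v(\zeta)|^2\le R\|v\|_{\ell^2}^2$. So at least half of its $L^2$ mass lies in $|\theta|\ge1/R$, and
\begin{equation}\label{eq:poincare}
\|v\|_{\ell^2}\le CR^{\alpha}\|v\|,\qquad \|v\|_{\ell^1}\le CR^{\alpha+1/2}\|v\|.
\end{equation}

Let $V_i\subset H$ consist of the sequences supported in $J_i$, let $V=\sum V_i$, and let $\Pi_i$ be the orthogonal projection of $V$ onto $V_i$. As in \cite{GO}, we use the sum map $\Sigma:\bigoplus V_i\to V$. Then $P_n^{-1}A_n=\sum\Pi_i=\Sigma\Sigma^*$. The eigenvalues of $\Sigma^*\Sigma$ are the $\lambda_j$ together with $2\delta(\nu-1)$ zeros. For $\mathbf u=(u_1,\dots,u_\nu)$ and $\sigma\in\C$,
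\begin{equation}\label{eq:Li}
\big(\Sigma^*\Sigma\,\mathbf u-(1-\sigma)\mathbf u\big)_i=\Pi_i\mathcal L_i\mathbf u,\qquad \mathcal L_i\mathbf u:=\sigma u_i+\sum_{j\ne i}u_j .
\end{equation}
We also apply $\mathcal L_i$ to tuples of functions on $\R$.

The multiplicative iteration operator is $T=(I-\Pi_\nu)\cdots(I-\Pi_1)$. A forward sweep followed by a backward sweep defines the \textbf{symmetrized multiplicative Schwarz preconditioner}. Its preconditioned matrix is $I-T^*T$, with the adjoint taken in $V$. The corresponding worst-case PCG error is denoted by $\widetilde E_n(k)$.

\section{Overview of the analytic tools}\label{sec:tools}

\textbf{T1. Worst-case PCG} \cite{Greenbaum}. We have $E_n(k)=\min\{\max_j|p(\lambda_j)|:\deg p\le k,\ p(0)=1\}$, and similarly for $\widetilde E_n(k)$.

\medskip\noindent
\textbf{T2. Toeplitz determinants} \cite{BS}. Let $D_n(w)=\det T_n(w)$. By Heine's formula, $D_n(w)$ is the integral of $\prod_jw(\theta_j)$ against a probability measure independent of $w$. If $\phi$ is real and Lipschitz with mean zero, then $\log D_n(e^\phi)=O(1)$. For every $a>0$,
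\begin{equation}\label{eq:FH}
\frac{D_{k+1}(|1-\zeta|^{2a})}{D_k(|1-\zeta|^{2a})}=\frac{k!\,\Gamma(k+1+2a)}{\Gamma(k+1+a)^2}=1+\frac{a^2}k+O(k^{-2}).
\end{equation}

\medskip\noindent
\textbf{T3. Fredholm theory} \cite{GGK}. The identity minus a Wiener--Hopf operator with integrable kernel is Fredholm on $L^2(0,\infty)$ if its symbol does not vanish. Its index is then minus the winding number. A holomorphic family of Fredholm operators on a connected domain, if invertible at one point, is invertible off a discrete set and has a meromorphic inverse.

\medskip\noindent
\textbf{T4. H\"older and outer functions} \cite{Peller}. Let $\ell^2_\tau$ be the space of sequences with $\sum(1+|j|)^{2\tau}|y_j|^2<\infty$. If $0<\tau<\gamma<1$, a $C^\gamma$ function on the circle belongs to $\ell^2_\tau$ and is a bounded multiplier of this space. We have $f=|f_+|^2$, where $f_+=(1-\zeta)^\alpha g_+$ is outer with real coefficients, $g_+(1)=1$, and $g_+^{\pm1}\in C^\gamma$ for all $\gamma<1$. The polynomial multiples of $f_+$ are dense in the Hardy space $\ell^2(\mathbb N_0)$.

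\medskip\noindent
\textbf{T5. The fractional Laplacian} \cite{BGR,BB,Bucur}. Let $\mathcal A$ be the operator on $\R$ with symbol $|\xi|^{2\alpha}$, and put
\[
(W,\varphi)_\alpha=\frac1{2\pi}\int_\R|\xi|^{2\alpha}\widehat W\,\overline{\widehat\varphi}\,d\xi,\qquad |W|_\alpha^2=(W,W)_\alpha .
\]
If $W$ is integrable against $(1+|x|)^{-1-2\alpha}$ and smooth near the compact support of $\varphi$, we read $(W,\varphi)_\alpha$ as $\int(\mathcal AW)\overline\varphi$. Let $I=(a,b)$ and $p(x)=(x-a)(b-x)$, or $I=(0,\infty)$ and $p(x)=x$. If $W$ has this integrability and satisfies Riesz's formula
\begin{equation}\label{eq:Riesz}
W(x)=\frac q\pi\int_{\R\setminus I}\Big(\frac{p(x)}{|p(y)|}\Big)^{\alpha}\frac{W(y)}{|x-y|}\,dy,\qquad x\in I,
\end{equation}
with an absolutely convergent integral, then $\mathcal AW=0$ in $I$.

For $\alpha>1/2$, the functions of $H^\alpha(\R)$ supported in $[0,1]$ form a Hilbert space under $(\cdot,\cdot)_\alpha$, in which $C_c^\infty(0,1)$ is dense. Its reproducing kernel is the Green function
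\begin{equation}\label{eq:Green}
G(x,y)=\frac{|x-y|^{2\alpha-1}}{4^\alpha\Gamma(\alpha)^2}\int_0^{\frac{4x(1-x)y(1-y)}{(x-y)^2}}\frac{u^{\alpha-1}\,du}{\sqrt{1+u}},\qquad
G(x,x)=\frac{(2x(1-x))^{2\alpha-1}}{4^\alpha\Gamma(\alpha)^2(\alpha-\frac12)} .
\end{equation}
We denote by $\gamma_1\ge\dots\ge\gamma_{\nu-1}>0$ the eigenvalues of $\mathbf G=[G(x_k,x_l)]_{k,l=1}^{\nu-1}$.

\begin{lemma}\label{lem:G}
If $\nu\le3$, the eigenvalues of $\mathbf G$ are simple for every $\alpha\in(1/2,1)$. For any $\nu$ and any partition, they are simple for all but finitely many $\alpha\in(1/2,1)$.
\end{lemma}
\begin{proof}
The first claim follows from $G>0$. By \eqref{eq:Green}, the discriminant of $\mathbf G$ is meromorphic in $\re\alpha>0$. At $\alpha=1$ we get $G(x,y)=\min(x,y)-xy$, so $\mathbf G^{-1}$ is symmetric, tridiagonal and irreducible. The discriminant is nonzero there, and hence has finitely many zeros in $[1/2,1]$.
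\end{proof}

\noindent
\textbf{T6. Logarithmic potentials} \cite{ST}. Write $U^\mu(x)=\int\log|x-y|\,d\mu(y)$. Let $\mathsf a_r$ be the measure with density $1/(\pi\sqrt{r^2-x^2})$ on $(-r,r)$, where $0<r\le1$. Then $U^{\mathsf a_r}\ge\log(r/2)$, with equality on $[-r,r]$, and $U^{\mathsf a_r}(1)=\log(r/2)+\arccosh(1/r)$. If positive measures $\mu_n$ supported in a fixed compact set converge weakly to $\mu$, then $\limsup\max_SU^{\mu_n}\le\max_SU^\mu$ for every compact $S$.

\begin{definition}[\textbf{The rate function}]\label{def:Phi}
Let $\mathbf K(m)=\int_0^{\pi/2}(1-m\sin^2\theta)^{-1/2}d\theta$. Put $r(t)=q$ for $0\le t\le1/\pi$, and
\[
r(t)=q\sqrt{1-m}\qquad\text{for}\quad t=\frac2{\pi^2}\mathbf K(m),\quad 0\le m<1 .
\]
We define
\[
\Phi(t)=\int_0^t\arccosh\frac1{r(u)}\,du,\qquad d\rho(x)=\frac{q\,dx}{\pi^2|x|\sqrt{q^2-x^2}}\quad(0<|x|<q).
\]
\end{definition}

The function $\Phi$ is continuous and unbounded, and it is strictly increasing where it is positive. Thus $\Phi^{-1}$ is defined on $(0,\infty)$. Under $x=\pm q/\cosh\pi\omega$, each half of $\rho$ becomes $d\omega/\pi$ on $(0,\infty)$. The first identity below is a representation of Buyarov--Rakhmanov type \cite{BR}.

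\begin{lemma}\label{lem:rho}
We have $\rho=\int_0^\infty\mathsf a_{r(t)}\,dt$. Moreover, with $h(\lambda)=\lambda-1-\log\lambda$, we have $\int h(1-x)\,d\rho(x)=\beta^2$.
\end{lemma}
\begin{proof}
Let $c_j=4^{-j}\binom{2j}j$. Then $2\pi^{-2}\mathbf K(m)=\pi^{-1}\sum c_j^2m^j$, and $\int_0^yjm^{j-1}(y-m)^{-1/2}dm=y^{j-1/2}/c_j$ for $j\ge1$. The density of $\int\mathsf a_{r(t)}dt$ at $x=\pm q\sqrt{1-y}$ is therefore
\[
\frac1{\pi^2q}\sum_{j\ge0}c_jy^{j-1/2}=\frac1{\pi^2q\sqrt{y(1-y)}},
\]
where the term $j=0$ comes from $t\le1/\pi$. This is the density of $\rho$.

The second integral equals $-\pi^{-1}\int_0^\infty\log(1-\sin^2\pi\beta/\cosh^2\pi\omega)\,d\omega$. It vanishes at $\beta=0$, is continuous on $[0,1/2]$, and has derivative
\[
\int_0^\infty\frac{2\sin2\pi\beta}{\cosh2\pi\omega+\cos2\pi\beta}\,d\omega=2\beta .\qedhere
\]
\end{proof}

\section{Outliers of the preconditioned sequence}\label{sec:outliers}

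We put $\tau=\beta/4\le1/8$ and $\mathcal S=\{s\in\C:|\re s-1/2|<\tau\}$. The parameter in \eqref{eq:Li} is written as
\[
\sigma=\epsilon q/z,\qquad z=\sin\pi s,\qquad \epsilon\in\{1,-1\}.
\]
We fix an even function $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$.

\subsection{Solutions with prescribed singularities}

For $0<a<1$ let $\mathcal X_a=L^2((0,1),\xi^{2a-1}d\xi)$. These spaces increase with $a$, and $\xi^{-s}\in\mathcal X_a$ if and only if $\re s<a$. The truncated Carleman operator
\[
\mathcal Hw(\xi)=\frac1\pi\int_0^1\frac{w(y)}{\xi+y}\,dy
\]
is bounded on each of them, and has norm at most $1$ on $\mathcal X_{1/2}=L^2$. For $0<\re s<1$,
\begin{equation}\label{eq:power}
\frac z\pi\int_0^\infty\frac{y^{-s}}{\xi+y}\,dy=\xi^{-s},\qquad\text{so that}\qquad (I-z\mathcal H)\xi^{-s}=\frac z\pi\int_1^\infty\frac{y^{-s}}{\xi+y}\,dy .
\end{equation}
The last function is smooth on $[0,1]$.

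Let $\mathbb X_a=\mathcal X_a^{n_+}\oplus\mathcal X_a^{n_-}\oplus\mathcal Y$, where $\mathcal Y$ is a Hilbert space. For $c\in\C^{n_+}$, we place $\xi^{-s}c$ in the first summand. The next lemma is a version of the scattering theory for the Carleman operator; compare \cite{Yafaev}.

\begin{lemma}\label{lem:weyl}
Let $0<a<1/2$ and $\mathcal K=(\mathcal H\oplus(-\mathcal H)\oplus0)+\mathcal C$, where $\mathcal C:\mathbb X_{1-a}\to\mathbb X_a$ is compact. Suppose that $I-z\mathcal K$ is injective on $\mathbb X_{1/2}$ for some $s=s_0$ with $a<\re s_0<1/2$. Then, for $s$ outside a discrete subset of the strip $a<\re s<1-a$, and for every $c\in\C^{n_+}$, the equation $w=z\mathcal Kw$ has exactly one solution
\[
w=\xi^{s-1}c+\xi^{-s}c'+w',\qquad c'\in\C^{n_+},\quad w'\in\mathbb X_a .
\]
No such $s_0$ is exceptional. Both $c'=M(s)c$ and $w'$ are meromorphic in $s$, and $M(1-s)M(s)=I$.
\end{lemma}
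\begin{proof}
In the variable $-\log\xi$, the operator $I\mp z\mathcal H$ on $\mathcal X_a$ is of Wiener--Hopf type. Its symbol is $1\mp z/\sin\pi s'$ on the line $\re s'=a$. In the strip $0<\re s'<1$, this function vanishes only at $s$ and $1-s$ for the upper sign, and nowhere for the lower sign. By \textbf{T3} both operators are Fredholm, with indices independent of $s$.

Take $s\in(a,1/2)$. Both operators are invertible on $L^2$, because $|z|<1$. Moving the line from $1/2$ to $a$ crosses one simple zero for the upper sign and none for the lower. Since $I-z\mathcal H$ is injective on $\mathcal X_a\subset L^2$, its index is $-1$. The index of $I+z\mathcal H$ is $0$.

By \eqref{eq:power}, the map $(c',w')\mapsto(I-z\mathcal K)(\xi^{-s}c'+w')$ is thus a holomorphic Fredholm family of index $0$ from $\C^{n_+}\oplus\mathbb X_a$ to $\mathbb X_a$. It is injective at $s_0$, because $\xi^{-s_0}\in\mathcal X_{1/2}\setminus\mathcal X_a$. We apply its meromorphic inverse to $-(I-z\mathcal K)\xi^{s-1}c\in\mathbb X_a$. The last identity follows from uniqueness, as $z$ is unchanged under $s\mapsto1-s$.
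\end{proof}

\subsection{The continuous problem on the whole domain}

Let $d=\frac13\min_i|I_i|$. The assertion about the discriminant in the next lemma is what separates the interfaces.

\begin{lemma}\label{lem:macro}
For each $\epsilon$ there is a meromorphic matrix $M(s)$ of order $\nu-1$ on $\mathcal S$ whose determinant and discriminant do not vanish identically, and which has the following property. Let $s$ lie outside a discrete subset of $\mathcal S$, let $M(s)c=\mu c$ with $\max|c_k|=1$, and put $c_0=c_\nu=0$. Then there are functions $U_i$, smooth in $I_i$ and zero outside, such that $\mathcal A\mathcal L_i\mathbf U=0$ in $I_i$. If $x_k$ is an endpoint of $I_i$, $x\in I_i$ and $\xi=|x-x_k|/d<1$, then for all $l\ge0$
\begin{equation}\label{eq:macro}
\Big|\partial_x^l\Big(U_i(x)-\epsilon^ic_k|x-x_k|^\alpha(\xi^{s-1}+\mu\xi^{-s})\Big)\Big|\le C_l\,\xi^{\alpha-1/2+\tau-l}.
\end{equation}
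On the rest of $I_i$ we have $|\partial^l_xU_i|\le C_l$. The constants are locally uniform in $s$.
\end{lemma}
\begin{proof}
\emph{Construction.} Put $p_i(x)=(x-x_{i-1})(x_i-x)/|I_i|$. Let $\mathcal K$ be the integral operator on $(0,1)$ with kernel
\[
\mathcal K(x,y)=\frac{\epsilon^{i+j+1}}{\pi|x-y|}\Big(\frac{p_j(y)}{|p_i(y)|}\Big)^\alpha,\qquad x\in I_i,\ y\in I_j,\ i\ne j,
\]
and with kernel zero for $i=j$. If $w=z\mathcal Kw$ and $U_i=\epsilon^ip_i^\alpha w$ on $I_i$, then $\mathcal L_i\mathbf U$ satisfies \eqref{eq:Riesz} on $I_i$.

We describe $w$ by the functions $w_k^\pm(\xi)=\frac12(w(x_k+d\xi)\pm w(x_k-d\xi))$, $1\le k<\nu$, and by its restriction to the remaining part of $(0,1)$, taken in $\mathcal Y=L^2$. If $I_i$ and $I_j$ meet at $x_k$, then $p_j(y)/|p_i(y)|=1+O(|y-x_k|)$. Hence $\mathcal K$ has the form required in Lemma~\ref{lem:weyl}, with $n_\pm=\nu-1$ and with an operator $\mathcal C$ that has a bounded kernel. Such an operator is Hilbert--Schmidt from $\mathbb X_{1-a}$ to $\mathbb X_a$ for every $a\in(0,1/2)$. For small $s>0$ we have $\|z\mathcal K\|_{L^2\to L^2}<1/2$, so the lemma applies for all small $a$. By uniqueness it gives a single meromorphic $M$ on $0<\re s<1$, and $\det M\not\equiv0$.

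Let $x=x_k\pm d\xi$, with $1\le k<\nu$, and insert the expansion of $w$ into $w=z\mathcal Kw$. By \eqref{eq:power}, $w(x)$ equals $c_k(\xi^{s-1}+\mu\xi^{-s})+z\mathcal Hw''(\xi)$ plus a function smooth on $[0,1]$, where $w''\in\mathcal X_{1/2-\tau}$. The Cauchy--Schwarz inequality gives $|\partial^l\mathcal Hw''|\le C_l\xi^{-1/2+\tau-l}$. Away from the interfaces, and up to $x_0$ and $x_\nu$, the function $z\mathcal Kw$ is smooth. Finally, $p_i/|x-x_k|$ is smooth on $\overline{I_i}$ and equals $1$ at $x_k$. This proves \eqref{eq:macro}.

\emph{The discriminant.} We let $s\downarrow0$ through real values. The matrix $M(s)$ is then real, by uniqueness. Take for $c$ the $k$th unit vector and write $w=\psi+\widetilde w$, where $\psi=(|x-x_k|/d)^{s-1}$ on $|x-x_k|<d$ and $\psi=0$ elsewhere. Then $\widetilde w\in L^2$ and
\[
(I-z\mathcal K)\widetilde w=\phi_s:=(z\mathcal K-I)\psi .
\]
By \eqref{eq:power} and the bound $z\|\psi\|_{L^1}\le2\pi d$, the functions $\phi_s$ are uniformly bounded. Hence $\|\widetilde w\|_{L^2}=O(1)$, and for each $l$
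\begin{equation}\label{eq:local}
(I-z\mathcal H)\widetilde w_l^+=(\phi_s)_l^++O(s)\qquad\text{uniformly on }(0,1).
\end{equation}

On each side of $x_k$, the measure $z\psi\,dy$ tends to a point mass $\pi d$ at $x_k$. Let $x\in I_i$ be within distance $d$ of $x_l$, where $l\ne k$. If $x_k$ is an endpoint of $I_i$, the formula for the kernel gives $\phi_s(x)\to d/|x-x_k|\ge d$. Otherwise $\phi_s(x)\to0$, because $p_j(x_k)=0$ for the two intervals $I_j$ adjacent to $x_k$, while $p_i(x_k)\ne0$. Both limits are uniform in $x$. So the right-hand side of \eqref{eq:local} tends uniformly to $0$ if $|l-k|\ge2$, and it is eventually at least $d/3$ if $|l-k|=1$.

The operator $(I-z\mathcal H)^{-1}=\sum z^j\mathcal H^j$ on $L^2$ preserves positivity. By \eqref{eq:power}, $1/3\le(I-z\mathcal H)\xi^{-s}\le1$ for small $s$. If the right-hand side of \eqref{eq:local} has modulus at most $B$, it follows that $|\widetilde w_l^+|\le3B\xi^{-s}$. If it is at least $B>0$, it follows that $\widetilde w_l^+\ge B\xi^{-s}$. These bounds pass to $M_{lk}(s)$, because $\widetilde w_l^+-M_{lk}(s)\xi^{-s}\in\mathcal X_a$ and $\xi^{-s}\notin\mathcal X_a$ for $a<s$.

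Thus $M(s)$ stays bounded, and along a subsequence it converges to a real tridiagonal matrix with positive subdiagonal and superdiagonal. Such a matrix has simple eigenvalues. The discriminant of $M$ is therefore not identically zero on $0<\re s<1$, nor on $\mathcal S$.
\end{proof}

\subsection{The lattice problem at one interface}

For a function $W$ on $\R$, put $W^\flat_j=W(j+\frac12)$. An \emph{atom} of scale $R>0$ and center $X_0$ is a function $R^{\alpha-1/2}\phi((X-X_0)/R)$, where $\phi$ ranges over a bounded subset of $C_c^\infty(\R)$. Atoms satisfy $|W|_\alpha\le C$. For a finitely supported sequence $v$, let $\widetilde v$ be its piecewise linear interpolant on the nodes $j+\frac12$.

\begin{lemma}\label{lem:atoms}
We have $|\widetilde v|_\alpha\le C\|v\|$, and $\|W^\flat\|\le C$ for atoms of scale $R\ge1$. Moreover, for each $v\in V_i$ with $\|v\|=1$ there is a Lipschitz function $\varphi$, compactly supported in $nI_i$, such that $|\varphi|_\alpha\le C$, $\|\varphi\|_{L^1}\le Cn^{\alpha+1/2}$ and
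\begin{equation}\label{eq:consistency}
\big|\langle (W')^\flat,v\rangle-(W,\varphi)_\alpha\big|\le C\min\big\{R^{-1}+n^{-1},\,(n/R)^{1/2}\big\}.
\end{equation}
Here $W$ is any atom of scale $R\ge1$ centered in $[0,n]$, and $W'$ is a translate of $W$ by $O(1)$.
\end{lemma}
\begin{proof}
Use $\widehat W(\xi)=\int We^{i\xi X}dX$, and put $b(\xi)=4\xi^{-2}\sin^2(\xi/2)$ and $v_*(\xi)=e^{i\xi/2}v(e^{i\xi})$. The transform of $\widetilde v$ is $bv_*$. The periodization of $|\xi|^{2\alpha}b^2$ is at most $Cf$, which gives the first bound. By Poisson summation,
\[
\langle W^\flat,v\rangle=\frac1{2\pi}\int_\R f\,\widehat W\,\overline{v_*}\,d\xi,\qquad (W,\widetilde v)_\alpha=\frac1{2\pi}\int_\R|\xi|^{2\alpha}b\,\widehat W\,\overline{v_*}\,d\xi .
\]
On all of $\R$ we have $|f-|\xi|^{2\alpha}b|\le C\sqrt f\,|\xi|^{\alpha+1}$. Also $\int f|v_*|^2(1+\xi^2)^{-1}d\xi\le C\|v\|^2$. By Cauchy--Schwarz, the two pairings differ by at most $C\|v\|/R$. Taking $v=W^\flat$ gives $\|W^\flat\|\le C$.

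Now let $\psi$ be the increasing affine map of $[nx_{i-1}+1,nx_i-1]$ onto $[\min J_i-\frac12,\max J_i+\frac32]$, and put $\varphi=\widetilde v\circ\psi$. The bounds on $\varphi$ follow from the first part and \eqref{eq:poincare}. We have $\psi'=1+O(1/n)$ and $\psi(X)=X+O(1+|X|/n)$. Hence $|W\circ\psi^{-1}-W'|_\alpha\le C(R^{-1}+n^{-1})$. Since $(W,\varphi)_\alpha=(\psi')^{2\alpha-1}(W\circ\psi^{-1},\widetilde v)_\alpha$, the first bound in \eqref{eq:consistency} follows. The second needs proof only for $R\ge n$. In that case each pairing is at most $Cn^{\alpha+1/2}\int|\xi|^{2\alpha}|\widehat W|\le C(n/R)^{\alpha+1/2}$.
\end{proof}

Let $V_+$ be the closed span in $H$ of the $\zeta^j$ with $j\ge-\delta$. The reflection $(\mathcal Ru)_j=u_{-1-j}$ is unitary and self-adjoint on $H$, because $f$ is even. Given a function $S$ and a number $R_0\ge1$, we write
\[
S=S_\le+\sum_RS_R,\qquad S_\le=\chi(X/R_0)S,\qquad S_R=\big(\chi(X/R)-\chi(2X/R)\big)S,
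\]
where $R$ runs through $2R_0,4R_0,\dots$.

\begin{lemma}\label{lem:micro}
There is a meromorphic function $m\not\equiv0$ on $\mathcal S$ with the following property. Let $s$ lie outside a discrete subset of $\mathcal S$, and put $S(X)=X^{\alpha+s-1}+m(s)X^{\alpha-s}$ for $X>0$ and $S(X)=0$ otherwise. Then there is $u'\in V_+$ such that
\begin{equation}\label{eq:micro}
\Big\langle\Big(\frac qz+\mathcal R\Big)(S_\le^\flat+u'),v\Big\rangle=-\sum_R\Big\langle\Big(\frac qz+\mathcal R\Big)S_R^\flat,v\Big\rangle
\end{equation}
for every $R_0\ge1$ and every $v$ with finite support in $[-\delta,\infty)$. For $R_0\ge4$, the vector $u'$ lies within $CR_0^{-\tau/2}$ of a sequence $u''$ supported in $[-\delta,R_0]$. Both $C$ and $\|u'\|$ are locally bounded in $s$.
\end{lemma}
\begin{proof}
Call $y=\zeta^\delta f_+u$ the \emph{coordinate} of $u$. By \textbf{T4}, this identifies $V_+$ unitarily with $\ell^2(\mathbb N_0)$. The compression of $\mathcal R$ becomes the self-adjoint Hankel matrix $\mathsf H$ with symbol
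\[
\zeta^{2\delta-1}f_+/\overline{f_+}=e^{i\alpha(\theta-\pi)}\,\zeta^{2\delta-1}g_+/\overline{g_+},\qquad 0<\theta<2\pi .
\]
This symbol differs from $e^{i\alpha(\theta-\pi)}$ by a function of class $C^\gamma$ on the circle, for all $\gamma<1$. The $j$th Fourier coefficient of $e^{i\alpha(\theta-\pi)}$ is $-q/(\pi(j-\alpha))$. Therefore
\[
-\frac{\mathsf H_{jl}}q=\frac1{\pi(j+l+2)}+\eta_{j+l},\qquad \sum_j(1+j)^{3/2}|\eta_j|^2<\infty .
\]

Regard $-\mathsf H/q$ as an integral operator on $(1,\infty)$, with kernel constant on the squares $[j+1,j+2)\times[l+1,l+2)$. Since $1+4\tau\le3/2$, its kernel differs from $1/(\pi(X+Y))$ by a kernel that is square integrable against $(XY)^{2\tau}$. The substitution $w(\xi)=\xi^{-1}y(1/\xi)$ now gives the setting of Lemma~\ref{lem:weyl}, with $a=1/2-\tau$, $n_+=1$ and no other summand. The injectivity hypothesis holds for nonreal $z$, by self-adjointness. Solutions of the equation are automatically step functions in $X$. Using the lemma at $1-s$, we obtain a meromorphic $m_0\not\equiv0$ and a sequence $y\in\ell^2_{-\tau}$ with
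\begin{equation}\label{eq:y}
\Big(\frac qz+\mathsf H\Big)y=0,\qquad y_j\equiv(j+1)^{s-1}+m_0(s)(j+1)^{-s}\pmod{\ell^2_\tau}.
\end{equation}

Next we compute the coordinate of $(X_+^{\alpha-s})^\flat$, as a formal power series. By Stirling's formula, this sequence differs from $\Gamma(1+\alpha-s)(1-\zeta)^{s-1-\alpha}$ by $O((j+1)^{\alpha-\re s-1})$. The difference lies in $\ell^2_\tau$, because $2\tau<1-\alpha$. So does its coordinate, because $f_+\in C^\alpha$ and $\tau<\alpha$. The coordinate of $(1-\zeta)^{s-1-\alpha}$ is
\[
(1-\zeta)^{s-1}+(\zeta^\delta g_+-1)(1-\zeta)^{s-1}.
\]
The second term belongs to $C^{1/4}\subset\ell^2_\tau$, since $\re s>3/8$ and $\zeta^\delta g_+-1$ is a $C^{7/8}$ function vanishing at $1$. Modulo $\ell^2_\tau$, the coordinate of $(X_+^{\alpha-s})^\flat$ is therefore $\kappa(s)(j+1)^{-s}$, where $\kappa(s)=\Gamma(1+\alpha-s)/\Gamma(1-s)\ne0$.

Put $m(s)=m_0(s)\kappa(1-s)/\kappa(s)$. The coordinate of $S^\flat$ is then $\kappa(1-s)y-y'$ for some $y'\in\ell^2_\tau$. Let $u'$ be the vector with coordinate $y'$. The coordinate of $S_R^\flat$ is supported in $j+1\ge R/2$, and by Lemma~\ref{lem:atoms} its $\ell^2$ norm is $O(R^{|\re s-1/2|})$. Hence the coordinates of the $S_R^\flat$ are summable in $\ell^2_{-\tau}$. The operator $\mathsf H$ is bounded on $\ell^2_{-\tau}$, and the coordinate of $v$ lies in $\ell^2_\tau$. So \eqref{eq:y} gives \eqref{eq:micro}.

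Finally, $\zeta^\delta u'=(1-\zeta)^{-\alpha}y'/g_+$, with $y'/g_+\in\ell^2_\tau$. Let $y''$ be the truncation of $y'/g_+$ at degree $\sqrt{R_0}$. The truncation error in $\ell^2$ is $O(R_0^{-\tau/2})$, and $\sup_{|\zeta|=1}|y''|=O(R_0^{1/4})$. By the normal equations and \eqref{eq:FH},
\[
\min_{\deg p\le k}\|1-(1-\zeta)^\alpha p\|_{\ell^2}^2=1-\frac{D_k(|1-\zeta|^{2\alpha})}{D_{k+1}(|1-\zeta|^{2\alpha})}=O(1/k).
\]
Take the minimizer $p$ for $k=\lfloor R_0/2\rfloor$ and put $u''=\zeta^{-\delta}py''$. Then $\|u'-u''\|\le C(R_0^{-\tau/2}+R_0^{-1/4})$.
\end{proof}

\subsection{Separation and distribution of the outliers}

\begin{theorem}\label{thm:sep}
There is a closed countable set $Z\subset[-q,q]$, containing $0$ and $\pm q$, with the following property. Let $\mathcal F\subset[-q,q]\setminus Z$ be a finite union of compact intervals. Then, for large $n$, there are sets $Y_n\subset\{1-\lambda_j\}_j$ lying within $O(1/N)$ of $\mathcal F$, such that distinct points of $Y_n$ are at distance at least $c/N$, with $c=c(\mathcal F)>0$, and such that the counting measure of $Y_n$, divided by $N$, converges weakly to $\rho|_{\mathcal F}$.
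\end{theorem}
\begin{proof}
\emph{Step 1: the matching condition.} Write $s=\frac12+i\omega$, so that $\sigma=\epsilon q/\cosh\pi\omega$. Call a real $\omega$ exceptional if, for either $\epsilon$, the point $s$ is excluded in Lemma~\ref{lem:macro} or~\ref{lem:micro}, or is a zero of $m$, of $\det M$, or of the discriminant of $M$. These $\omega$ form a discrete set. Let $Z$ consist of $0$, $\pm q$ and the corresponding numbers $\pm q/\cosh\pi\omega$. It suffices to treat one sign $\epsilon$ and one compact interval $\Omega\subset(0,\infty)$ without exceptional points.

In a complex neighborhood of $\Omega$, the eigenvalues $\mu_1,\dots,\mu_{\nu-1}$ of $M$ are holomorphic, distinct and nonzero. Write $m/\mu_r=e^{2i\psi_r(\omega)}$. For each $r$ and each integer $j$ with $\pi j/\log(nd)\in\Omega$, the contraction principle gives a solution of
\begin{equation}\label{eq:quant}
\omega\log(nd)=\pi j+\psi_r(\omega)
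\end{equation}
within $O(1/N)$ of $\pi j/\log(nd)$. For $r\ne r'$, the difference $\psi_r-\psi_{r'}$ stays away from $\pi\mathbb Z$. Hence all these solutions are $c/N$-separated, and so are the corresponding values of $\sigma$. Their counting measure, divided by $N$, tends to $d\omega/\pi$ on $\Omega$.

Call a quantity \emph{negligible} if it is $O(n^{-c'})$ for some $c'>0$, uniformly over these solutions. For each solution we construct $\mathbf u\in\bigoplus V_i$, with norm bounded below, such that $\langle\mathcal L_i\mathbf u,v\rangle$ is negligible for all $i$ and all unit vectors $v\in V_i$. By \eqref{eq:Li} and self-adjointness, $1-\sigma$ is then at a negligible distance from an eigenvalue of $\Sigma^*\Sigma$. That eigenvalue is nonzero, so this proves the theorem.

\emph{Step 2: the trial vector.} Fix a solution of \eqref{eq:quant}. Then $\re s=\frac12+O(1/\log n)$ and $\mu_r(s)(nd)^{2s-1}=m(s)$. Take $c$ and $\mathbf U$ from Lemma~\ref{lem:macro} with $\mu=\mu_r$. Take $S,u',u''$ from Lemma~\ref{lem:micro} with $R_0=n^{\tau/2}$. Put
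\[
\mathbf U^n(X)=n^\alpha(nd)^{s-1}\mathbf U(X/n).
\]
For a function $W$ and $1\le k<\nu$, let $\mathbf E_kW$ be the tuple whose components $k$ and $k+1$ are
\[
\epsilon^kc_kW(nx_k-X)\qquad\text{and}\qquad\epsilon^{k+1}c_kW(X-nx_k),
\]
the other components being zero. For a sequence $u$, define $\mathbf E_k'u$ in the same way, with components $\epsilon^kc_k\zeta^{b_k}\mathcal Ru$ and $\epsilon^{k+1}c_k\zeta^{b_k}u$.

By the matching condition, the leading term of $\mathbf U^n$ at $nx_k$ in \eqref{eq:macro} is exactly $\mathbf E_kS$. We can therefore write
\[
\mathbf U^n=\mathbf U^{\rm far}+\sum_{k=1}^{\nu-1}\mathbf E_kS_\le+\mathbf U^{\rm rem},\qquad 
\mathbf U^{\rm far}=\Big(1-\sum_{k=0}^\nu\chi\Big(\frac{X-nx_k}{R_0}\Big)\Big)\mathbf U^n .
\]
Apply a dyadic partition of unity and \eqref{eq:macro}. Each component of $\mathbf U^{\rm far}$ is a sum of $O(\log n)$ atoms with scales between $R_0$ and $n$. Each component of $\mathbf U^{\rm rem}$ is a sum of atoms of dyadic scales $R\le R_0$, boundedly many per scale, with coefficients $(R/n)^\tau$. So $|\mathbf U^{\rm rem}|_\alpha$ is negligible. We define
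\[
\mathbf u=(\mathbf U^{\rm far})^\flat+\sum_{k=1}^{\nu-1}\mathbf E_k'(S_\le^\flat+u'')\ \in\ \bigoplus_iV_i .
\]

Choose $k$ with $|c_k|=1$. As $\xi\to0$, the argument of $\xi^{1-2s}$ turns at speed $2\re\omega\ge c$ in the variable $\log\xi$. Hence $|1+\mu\xi^{1-2s}|\ge1$ on half of each period. By \eqref{eq:macro}, there is an interval in $I_k$ on which $|U_k|\ge c$, and whose length and distance from the endpoints are bounded below. Thus $\|u_k\|_{\ell^2}\ge cn^\alpha$, and \eqref{eq:poincare} gives $\|u_k\|\ge c$.

\emph{Step 3: the residual.} Let $v\in V_i$ with $\|v\|=1$, and take $\varphi$ from Lemma~\ref{lem:atoms}. We have $(\mathcal L_i\mathbf U^n,\varphi)_\alpha=0$, and the contribution of $\mathbf U^{\rm rem}$ is negligible. By \eqref{eq:consistency}, the discrete and continuous pairings of $\mathcal L_i\mathbf U^{\rm far}$ differ negligibly. It remains to show that, for each $k$,
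\begin{equation}\label{eq:near}
\langle\mathcal L_i\mathbf E_k'(S_\le^\flat+u''),v\rangle-(\mathcal L_i\mathbf E_kS_\le,\varphi)_\alpha\quad\text{is negligible.}
\end{equation}

Suppose first that $i\in\{k,k+1\}$. Up to a translation, a reflection and a factor $\pm c_k$, the operator $\mathcal L_i\mathbf E'_k$ is $q/z+\mathcal R$. Replacing $u''$ by $u'$ has a negligible effect. By \eqref{eq:micro}, the first term of \eqref{eq:near} then becomes $-\sum_R\langle\mathcal L_i\mathbf E'_kS_R^\flat,v\rangle$. By \eqref{eq:power}, the function $(q/z)S(X)+S(-X)$ satisfies \eqref{eq:Riesz} on $(0,\infty)$. Hence the second term equals $-\sum_R(\mathcal L_i\mathbf E_kS_R,\varphi)_\alpha$. By \eqref{eq:consistency}, the two sums differ by at most
\[
C\sum_RR^{|\re s-1/2|}\min\{R^{-1}+n^{-1},(n/R)^{1/2}\}.
\]
Splitting this sum at $R=n^2$ shows that it is negligible.

Suppose now that $i>k+1$; the case $i<k$ follows by reflection. The sequence $p=\mathcal L_i\mathbf E'_k(S_\le^\flat+u'')$ has norm $O(\log n)$ and is supported within $O(R_0)$ of $b_k$. The sequence $f_+v$ is supported in $j\ge b_k+cn$ and has $\ell^2$ norm $1$. Since $f_+\in\ell^2_\tau$, \eqref{eq:poincare} gives
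\[
|\langle p,v\rangle|=|(f_+p,f_+v)_{\ell^2}|\le Cn^{-\tau}\|p\|_{\ell^1}\le Cn^{-\tau}R_0^{3/2}\log n=Cn^{-\tau/4}\log n .
\]
Off the diagonal, the kernel of $\mathcal A$ is a multiple of $|X-Y|^{-1-2\alpha}$. The second term of \eqref{eq:near} is therefore at most $Cn^{-1-2\alpha}\|S_\le\|_{L^1}\|\varphi\|_{L^1}\le C(R_0/n)^{\alpha+1/2}$. This proves \eqref{eq:near}.
\end{proof}

For $\alpha>1/2$, each interface creates one further eigenvalue, close to zero.

\begin{theorem}\label{thm:small}
Let $\alpha>1/2$. There is $\kappa=\kappa(f,\delta)>0$ such that $\kappa^2n^\Delta\lambda_j\to1/\gamma_j$ for $1\le j<\nu$.
\end{theorem}
\begin{proof}
For $u\in V$, put $c(u)=(u_{b_k})_{k=1}^{\nu-1}$ and $\|u\|_P^2=u^*P_nu=\min\{\sum\|u_i\|^2:\Sigma\mathbf u=u\}$. We claim that, uniformly in $u$,
\begin{equation}\label{eq:Pnorm}
\|u\|_P=(\kappa+o(1))\,|c(u)|+O(\sqrt{\log n})\,\|u\| .
\end{equation}

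By Cauchy--Schwarz, $|u_j-u_l|^2\le C\|u\|^2\int|\zeta^j-\zeta^l|^2/f\le C|j-l|^{2\alpha-1}\|u\|^2$. Moreover, $\|u\|^2$ is comparable to $\sum_{j\ne l}|u_j-u_l|^2|j-l|^{-1-2\alpha}$, because the two symbols are comparable. Suppose that $c(u)=0$, and cut $u$ sharply at the points $b_k$. Since also $u_{-1}=u_n=0$, the squared norm of the $i$th piece is at most
\[
C\|u\|^2+C\sum_{b_{i-1}\le j<b_i}\frac{|u_j|^2}{\min(j+1-b_{i-1},\,b_i-j)^{2\alpha}}\le C\|u\|^2\log n .
\]
This is \eqref{eq:Pnorm} when $c(u)=0$.

Next let $\phi_k=(\chi((j-b_k)/\sqrt n))_j$. By Lemma~\ref{lem:atoms}, $\|\phi_k\|=O(n^{-\Delta/4})$. The function $e=1/(1-\zeta)$ belongs to $H$. By summation by parts, $(1-\zeta)\sum_{j\ge0}\chi(j/\sqrt n)\zeta^j$ is bounded and tends to $1$ for $\zeta\ne1$. By dominated convergence, the parts of $\phi_k$ in $j\ge b_k$ and in $j<b_k$ are therefore $\zeta^{b_k}e+o(1)$ and $-\zeta^{b_k}e+o(1)$ in $H$.

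Every other splitting of $\sum c_k\phi_k$ is obtained by moving, at each interface, a vector of $\zeta^{b_k}O$ from one block to the other, where $O=\operatorname{span}\{\zeta^j:-\delta\le j<\delta\}$. By the Riemann--Lebesgue lemma, the finite-dimensional spaces $\zeta^{b_k}(O+\C e)$ are asymptotically orthogonal. Hence
\[
\Big\|\sum_kc_k\phi_k\Big\|_P=(\kappa+o(1))|c|,\qquad \kappa=\sqrt2\operatorname{dist}(e,O)>0 .
\]
Applying the previous case to $u-\sum u_{b_k}\phi_k$ proves \eqref{eq:Pnorm}.

By \eqref{eq:Pnorm} and the min-max principle, $\lambda_j^{-1/2}=(\kappa+o(1))s_j+O(\sqrt{\log n})$, where $s_j$ is the $j$th largest singular value of $c:V\to\C^{\nu-1}$. It remains to prove that $n^{-\Delta}cc^*\to\mathbf G$. By \textbf{T5}, this means that for each $y\in\R^{\nu-1}$
\[
\max_{u\in V}\frac{|y\cdot c(u)|}{n^{\Delta/2}\|u\|}\ \longrightarrow\ \max_\phi\frac{|\sum_k y_k\phi(x_k)|}{|\phi|_\alpha},
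\]
where $\phi\in H^\alpha(\R)$ is supported in $[0,1]$.

For the lower limit, take $u=\phi(\cdot/n)^\flat$ with $\phi\in C_c^\infty(0,1)$. Poisson summation gives $n^{\Delta/2}\|u\|\to|\phi|_\alpha$. For the upper limit, let $n^{\Delta/2}\|u\|=1$. By Lemma~\ref{lem:atoms} and \eqref{eq:poincare}, the functions $\widetilde u(nx)$ are bounded in $H^\alpha(\R)$. A subsequence converges uniformly to some $\phi$ supported in $[0,1]$. Then $u(e^{i\xi/n})/n\to\widehat\phi(\xi)$ and $n^{2\alpha}f(\xi/n)\to|\xi|^{2\alpha}$, so Fatou's lemma gives $|\phi|_\alpha\le1$.
\end{proof}

We put $\nu_0=\nu-1$ if $\alpha>1/2$, and $\nu_0=0$ otherwise.

\begin{theorem}\label{thm:dist}
For every continuous function $F$ on $\R$,
\begin{equation}\label{eq:dist}
\frac1N\sum_j(1-\lambda_j)^2F(1-\lambda_j)\to\int x^2F(x)\,d\rho(x).
\end{equation}
Moreover,
\begin{equation}\label{eq:tight}
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \frac1N\sum_{j>\nu_0,\ \lambda_j<\eta}\log\frac1{\lambda_j}=0 .
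\end{equation}
\end{theorem}
\begin{proof}
Write $\log g=g_0+\phi$, where $g_0$ is constant and $\phi$ has mean zero, and put $w=|1-\zeta|^{2\alpha}$. For conjugate exponents $p,p'$, H\"older's inequality in Heine's formula gives
\[
D_n(we^\phi)\le D_n(w^p)^{1/p}D_n(e^{p'\phi})^{1/p'},\qquad D_n(w^{1/p})\le D_n(we^\phi)^{1/p}D_n(e^{-p'\phi/p})^{1/p'} .
\]
Using \textbf{T2} and letting $p\downarrow1$, we obtain $\log D_n(f)=ng_0+(\alpha^2+o(1))\log n$.

Let $\delta=0$. Then $\sum\lambda_j=n$, so that
\[
\sum_jh(\lambda_j)=\sum_i\log D_{|J_i|}(f)-\log D_n(f)=(\alpha^2+o(1))N .
\]
Consider the positive measure with masses $h(\lambda_j)/N$ at the points $1-\lambda_j$, $j>\nu_0$. By Theorem~\ref{thm:small}, its total mass tends to $\alpha^2-\Delta=\beta^2$. By Theorem~\ref{thm:sep}, every weak limit dominates $h(1-x)\,d\rho(x)$. That measure already has mass $\beta^2$, by Lemma~\ref{lem:rho}, so it is the only limit. Testing with the continuous function $x^2F(x)/h(1-x)$ gives \eqref{eq:dist}. The limit has no atom at $x=1$, which gives \eqref{eq:tight}.

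Passing from $\delta=0$ to $\delta>0$ adds to $\sum\Pi_i$ a positive semidefinite operator of bounded rank and bounded norm. No eigenvalue decreases, so \eqref{eq:tight} persists. Traces of polynomials change by $O(1)$, so \eqref{eq:dist} persists for polynomial $F$, and then for continuous $F$.
\end{proof}

\section{Convergence of the preconditioned conjugate gradient method}\label{sec:pcg}

In this section $k_n$ are integers with $k_n/N\to t\in(0,\infty)$. The next lemma adapts the arguments of \cite{BK1,BK2}.

\begin{lemma}\label{lem:poly}
\begin{enumerate}
\item[(i)] There are polynomials $B_n$ of degree at most $k_n-\nu$ such that $B_n(0)=1$, $|B_n(\lambda_j)|\le1$ for $j\le\nu_0$, and $\max_{j>\nu_0}|B_n(\lambda_j)|\le e^{-N(\Phi(t)-o(1))}$.
\item[(ii)] For every $\eta>0$ there is $\eta'>0$ such that, for large $n$, every polynomial $p$ of degree at most $k_n$ satisfies
\[
\max_{\lambda\in\C,\ |\lambda|\le\eta'}|p(\lambda)|\le e^{N(\Phi(t)+\eta)}\max_j|p(\lambda_j)| .
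\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $t_1>0$, put $\mu=\int_0^{t_1}\mathsf a_{r(u)}du$, $r=r(t_1)$ and $\Psi=\int_0^{t_1}\log(r(u)/2)\,du$. The measure $\mu$ has mass $t_1$. By Lemma~\ref{lem:rho}, $\mu\le\rho$, with equality on $|x|>r$. By \textbf{T6},
\[
U^\mu\ge\Psi\ \text{ on }\C,\qquad U^\mu=\Psi\ \text{ on }[-r,r],\qquad U^\mu(1)=\Psi+\Phi(t_1).
\]

(i) If $\Phi(t)=0$, take $B_n=1$. Otherwise choose $t_1<t$ so close to $t$ that $r<1$. Let $Q_n$ be the monic polynomial with the following zeros: all $1-\lambda_j$ with $j>\nu_0$ and $|1-\lambda_j|>r$, and $\lfloor N\mu([-r,r])\rfloor$ equally spaced quantiles of $\mu|_{[-r,r]}$. By \eqref{eq:dist}, its zero counting measure, divided by $N$, tends to $\mu$. By \textbf{T6} and \eqref{eq:tight},
\[
\max_{[-r,r]}|Q_n|\le e^{N(\Psi+o(1))},\qquad Q_n(1)=e^{N(\Psi+\Phi(t_1)+o(1))}.
\]
Put $B_n(\lambda)=Q_n(1-\lambda)/Q_n(1)$. If $\nu_0>0$, all zeros of $B_n$ are real and at least $\lambda_{\nu_0}$ for large $n$. Hence $|B_n(\lambda_j)|\le1$ for $j\le\nu_0$. A diagonal argument with $t_1\uparrow t$ completes the proof.

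(ii) Choose $t_1>t$ with $\Phi(t_1)<\Phi(t)+\eta/5$. The density of $\mu$ lies in $L^{3/2}$. By H\"older's inequality, there is a set $\mathcal F$ as in Theorem~\ref{thm:sep} such that $\mu'=\mu|_{\mathcal F}$ has mass greater than $t$ and $|U^{\mu'}-U^\mu|<\eta/5$ on $|x|\le2$.

We have $\mu'\le\rho|_{\mathcal F}$. By discarding points of $Y_n$ in each cell of a slowly refining partition, we obtain $Y_n'\subset Y_n$ whose counting measure, divided by $N$, tends to $\mu'$. In particular $\#Y'_n>k_n$ for large $n$. Let $Q_n(x)=\prod_{y\in Y_n'}(x-y)$.

By separation, the points within distance $a$ of a given $y\in Y'_n$ contribute $O(a\log(1/a))$ to $N^{-1}\log|Q_n'(y)|$. The other points are handled by weak convergence. Letting $a\to0$, we find, uniformly in $y\in Y_n'$,
\[
N^{-1}\log|Q_n'(y)|\ge U^{\mu'}(y)-o(1)\ge\Psi-\eta/5-o(1).
\]
Since $1\notin\mathcal F$, there is $\eta'>0$ such that, for $|x-1|\le\eta'$ and $y\in Y_n'$,
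\[
N^{-1}\log|Q_n(x)/(x-y)|\le\Psi+\Phi(t_1)+2\eta/5+o(1).
\]
The claim follows from Lagrange's formula
\[
p(1-x)=\sum_{y\in Y'_n}p(1-y)\,\frac{Q_n(x)}{(x-y)Q_n'(y)} .\qedhere
\]
\end{proof}

For $\alpha>1/2$, let $e_j$ be the worst-case error of $j$ conjugate gradient steps for the matrix $\mathbf G^{-1}$:
\[
e_j=\min\Big\{\max_l|Q(1/\gamma_l)|:\ \deg Q\le j,\ Q(0)=1\Big\}.
\]
Thus $e_0=1$ and $e_{\nu-1}=0$. Moreover, $e_j>0$ if and only if $\mathbf G$ has more than $j$ distinct eigenvalues.

\begin{theorem}[\textbf{Convergence law}]\label{thm:main}
Under the assumptions of Section~\ref{sec:setting}, let $k_n/N\to t\in(0,\infty)$.
\begin{enumerate}
\item[(a)] For every $\alpha\in(0,1)$, we have $\limsup N^{-1}\log E_n(k_n)\le-(\Phi(t)-\Delta)_+$.
\item[(b)] If $\alpha\le1/2$, or if $\alpha>1/2$ and $\mathbf G$ has simple eigenvalues, then
\[
\lim_{n\to\infty}\frac{\log E_n(k_n)}{(\nu-1)\log n}=-(\Phi(t)-\Delta)_+ .
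\]
\item[(c)] If $\alpha>1/2$, $0\le j\le\nu-2$ and $j<(\nu-1)\Phi(t)/\Delta<j+1$, then $E_n(k_n)\to e_j$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), use in \textbf{T1} the polynomials $1$ and $B_n(\lambda)\prod_{j\le\nu_0}(1-\lambda/\lambda_j)$. By Theorem~\ref{thm:small}, the product is $O(e^{N\Delta})$ on $[0,\nu]$. For $\alpha\le1/2$, part (b) follows from (a) and Lemma~\ref{lem:poly}(ii) at $\lambda=0$.

Let $\alpha>1/2$ and $0\le j\le\nu-2$. Let $p$ be optimal in \textbf{T1}, and let $p_j$ be its Taylor polynomial of degree $j$ at $0$. We have
\[
\max_{l<\nu}|p_j(\lambda_l)|\ge e_j-o(1).
\]
Indeed, if $e_j>0$, the rescaled nodes $\kappa^2n^\Delta\lambda_l$ have at least $j+1$ distinct limits. Polynomials of degree $j$ that are bounded at these nodes then have bounded coefficients, and we can pass to the limit.

By Lemma~\ref{lem:poly}(ii) and Cauchy's estimates,
\[
|p(\lambda_l)-p_j(\lambda_l)|\le C_\eta E_n(k_n)\,e^{N(\Phi(t)+\eta)}n^{-(j+1)\Delta},\qquad l<\nu .
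\]
Therefore
\begin{equation}\label{eq:lower}
e_j-o(1)\le E_n(k_n)\Big(1+C_\eta\exp\Big[N\Big(\Phi(t)+\eta-\frac{(j+1)\Delta}{\nu-1}\Big)\Big]\Big).
\end{equation}
If $\mathbf G$ has simple eigenvalues, then $e_{\nu-2}>0$. Taking $j=\nu-2$ and $\eta\downarrow0$ gives (b).

Under the hypothesis of (c), \eqref{eq:lower} gives $\liminf E_n(k_n)\ge e_j$. For the reverse inequality use $B_n(\lambda)Q(\kappa^2n^\Delta\lambda)$, where $Q$ is optimal for $e_j$. Its modulus is at most $e_j+o(1)$ at $\lambda_1,\dots,\lambda_{\nu-1}$. At the other eigenvalues it is at most $n^{j\Delta-(\nu-1)\Phi(t)+o(1)}$, which tends to $0$.
\end{proof}

Let $\mathrm{it}_n(\varepsilon)$ be the least $k$ with $E_n(k)\le\varepsilon$. Since $E_n(k)$ is nonincreasing in $k$, the theorem gives the following counts.

\begin{corollary}\label{cor:count}
Under the hypothesis of Theorem~\ref{thm:main}(b), for every $\gamma>0$,
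\[
\lim_{n\to\infty}\frac{\mathrm{it}_n(n^{-\gamma})}{\log n}=(\nu-1)\,\Phi^{-1}\Big(\Delta+\frac\gamma{\nu-1}\Big).
\]
Without that hypothesis, the right-hand side still bounds the upper limit. If $\alpha>1/2$ and $\varepsilon$ is fixed, with $e_j<\varepsilon<e_{j-1}$ for some $1\le j<\nu$, then
\[
\lim_{n\to\infty}\frac{\mathrm{it}_n(\varepsilon)}{\log n}=(\nu-1)\,\Phi^{-1}\Big(\frac{j\Delta}{\nu-1}\Big).
\]
\end{corollary}

\begin{theorem}[\textbf{Multiplicative Schwarz}]\label{thm:mult}
Under the assumptions of Section~\ref{sec:setting}, let $k_n/N\to t\in(0,\infty)$. Then
\[
\limsup_{n\to\infty}N^{-1}\log\widetilde E_n(k_n)\le-(\Phi(2t)-\Delta)_+ .
\]
For $\nu=2$ the limit exists and equality holds.
\end{theorem}
\begin{proof}
Write $\Sigma^*\Sigma=I+L+L^*$, with $L$ strictly block lower triangular. The norms of $(I+L)^{\pm1}$ are bounded in terms of $\nu$. A forward sweep gives $I-T=\Sigma(I+L)^{-1}\Sigma^*$ (compare \cite{GO}), and hence
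\[
I-T^*T=\Sigma(I+L^*)^{-1}(I+L)^{-1}\Sigma^* .
\]
Its eigenvalues $\widetilde\lambda_j$ therefore satisfy $c\lambda_j\le\widetilde\lambda_j\le C\lambda_j$. In particular they satisfy \eqref{eq:tight}, and $\widetilde\lambda_j\asymp n^{-\Delta}$ for $j\le\nu_0$. They are also the nonzero eigenvalues of
\[
(I+L)^{-1}\Sigma^*\Sigma(I+L^*)^{-1}=I-XX^*,\qquad X=(I+L)^{-1}L=L-(I+L)^{-1}L^2 .
\]

Let $L_1$ be the first block subdiagonal of $L$. Apply \eqref{eq:dist} to the whole problem, and also to the two-subdomain problem formed by each pair $J_i,J_{i+1}$. For every integer $p\ge1$ we obtain
\[
\tr(L+L^*)^{2p}=N\int x^{2p}d\rho+o(N)=2\tr(L_1^*L_1)^p+o(N).
\]
The case $p=1$ gives $\|L-L_1\|_F^2=o(N)$, in the Frobenius norm. Since
\[
\tr(L_1+L_1^*)^4=2\tr(L_1^*L_1)^2+4\|L_1^2\|_F^2,
\]
the case $p=2$ then gives $\|L_1^2\|_F^2=o(N)$. Thus $\|X-L_1\|_F^2=o(N)$. By Mirsky's inequality for singular values, the counting measure of the points $\pm(1-\widetilde\lambda_j)^{1/2}$, divided by $N$, converges to $\rho$ away from $0$.

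Now repeat the proof of Lemma~\ref{lem:poly}(i) with these points, with $t_1<2t$, and with an even number of symmetrically placed quantiles. The polynomial $Q_n(x)$ is even, so it is a polynomial of degree at most $k_n-\nu$ in $\lambda=1-x^2$. The upper bound follows as in Theorem~\ref{thm:main}(a).

If $\nu=2$, then $X=L$. For every eigenvalue $\lambda\notin\{1,2\}$ of $P_n^{-1}A_n$, the number $\lambda(2-\lambda)$ is then one of the $\widetilde\lambda_j$. The polynomials $p(\lambda(2-\lambda))(1-\lambda)(1-\lambda/2)$ show that $E_n(2k+2)\le\widetilde E_n(k)$. Theorem~\ref{thm:main}(b) now gives the lower bound.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[The symbol $|\theta|$]
Here $\alpha=1/2$, $q=1$ and $\Delta=0$, so Theorem~\ref{thm:main}(b) holds for every $\nu$, every partition and every fixed overlap. The function $\Phi$ vanishes on $[0,1/\pi]$. Beyond that point,
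\[
t=\frac2{\pi^2}\mathbf K(m),\qquad \Phi(t)=\frac2{\pi^2}\int_0^m\operatorname{artanh}\sqrt y\ d\mathbf K(y).
\]
Hence $\Phi(t)\sim\frac4{3\pi}(\pi t-1)^{3/2}$ as $t\downarrow1/\pi$, and $\Phi(t)\sim\pi^2t^2/4$ as $t\to\infty$. The coefficient of $\log n$ in $\mathrm{it}_n(n^{-\gamma})$ decreases to $(\nu-1)/\pi$ as $\gamma\downarrow0$. It is asymptotic to $\frac2\pi\sqrt{(\nu-1)\gamma}$ as $\gamma\to\infty$.

In \cite[Table~1]{partI}, the block Jacobi PCG count grows between $n=80$ and $n=2560$ by $1,3,6,11$ steps for $\nu=2,4,8,16$. This agrees qualitatively with a logarithmic cost for each interface. It is not a test of the constants, since those experiments use one right-hand side and a fixed tolerance.
\end{example}

\begin{example}[Fractional centered differences]
Let $f=|1-e^{i\theta}|^{2\alpha}$ with $1/2<\alpha<1$, and let $\nu=2$. Put $t_\alpha=\Phi^{-1}(2\alpha-1)$. By Theorem~\ref{thm:main}, $E_n(\lfloor t\log n\rfloor)$ tends to $1$ for $0<t<t_\alpha$ and to $0$ for $t>t_\alpha$. Every fixed tolerance in $(0,1)$ therefore costs $(t_\alpha+o(1))\log n$ steps, although the condition number grows like $n^{2\alpha-1}$. For $\alpha$ close to $1$ we have $t_\alpha=(2\alpha-1)/\arccosh(1/\sin\pi\alpha)$. This tends to $0$ as $\alpha\to1$, which is consistent with the bounded two-subdomain counts reported in \cite{partI} for linear finite elements.
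\end{example}

\section{Conclusions}\label{sec:end}

For the Toeplitz sequences of Section~\ref{sec:setting}, the outliers that the GLT symbol ignores obey their own law on the scale $(\nu-1)\log n$, and they are separated well enough for PCG to pay for each interface. This determines the worst-case convergence curve of additive Schwarz PCG to leading order, subject to the simplicity of the spectrum of $\mathbf G$ when $\alpha>1/2$. A fixed overlap does not change the leading constant.

Several questions are not settled here. For $\alpha=1/2$ and a fixed tolerance, we obtain only $\limsup\mathrm{it}_n(\varepsilon)/\log n\le(\nu-1)/\pi$. For the symmetrized multiplicative method with $\nu\ge3$, we obtain only the upper bound. Overlaps that grow with $n$, the restricted variants with GMRES, multilevel symbols and rounding errors are not treated.

\begin{thebibliography}{99}

\bibitem{AL} O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.} 48 (1986).

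\bibitem{BK1} B. Beckermann and A. B. J. Kuijlaars. Superlinear convergence of conjugate gradients. \emph{SIAM J. Numer. Anal.} 39 (2001).

\bibitem{BK2} B. Beckermann and A. B. J. Kuijlaars. On the sharpness of an asymptotic error estimate for conjugate gradients. \emph{BIT} 41 (2001).

\bibitem{BGR} R. M. Blumenthal, R. K. Getoor and D. B. Ray. On the distribution of first hits for the symmetric stable processes. \emph{Trans. Amer. Math. Soc.} 99 (1961).

\bibitem{BB} K. Bogdan and T. Byczkowski. Potential theory for the $\alpha$-stable Schr\"odinger operator on bounded Lipschitz domains. \emph{Studia Math.} 133 (1999).

\bibitem{BS} A. B\"ottcher and B. Silbermann. \emph{Analysis of Toeplitz Operators}, 2nd ed. Springer, 2006.

\bibitem{Bucur} C. Bucur. Some observations on the Green function for the ball in the fractional Laplace framework. \emph{Commun. Pure Appl. Anal.} 15 (2016).

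\bibitem{BR} V. S. Buyarov and E. A. Rakhmanov. Families of equilibrium measures in an external field on the real axis. \emph{Sb. Math.} 190 (1999).

\bibitem{Fedele} E. Fedele. The spectral density of Hankel operators with piecewise continuous symbols. arXiv:1903.11572.

\bibitem{GRS} C. Garoni, A. Rifqui and S. Serra-Capizzano. Analysis of block Jacobi/Gauss--Seidel and additive/multiplicative Schwarz preconditioning through the theory of GLT sequences, with applications to domain decomposition discretizations. arXiv:2608.15183.

\bibitem{GLH} C. Garoni and S. Serra-Capizzano. Block Jacobi/Gauss--Seidel preconditioning for GLT sequences, and GLH sequences. arXiv:2606.01888.

\bibitem{GGK} I. Gohberg, S. Goldberg and M. A. Kaashoek. \emph{Classes of Linear Operators}, Vol.~I. Birkh\"auser, 1990.

\bibitem{Greenbaum} A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math.} 33 (1979).

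\bibitem{GO} M. Griebel and P. Oswald. On the abstract theory of additive and multiplicative Schwarz algorithms. \emph{Numer. Math.} 70 (1995).

\bibitem{Kaporin} I. E. Kaporin. New convergence results and preconditioning strategies for the conjugate gradient method. \emph{Numer. Linear Algebra Appl.} 1 (1994).

\bibitem{Peller} V. V. Peller. \emph{Hankel Operators and Their Applications}. Springer, 2003.

\bibitem{Rakh} E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. \emph{Sb. Math.} 187 (1996).

\bibitem{partI} A. Rifqui, A. Ratnani and S. Serra-Capizzano. Block Schwarz methods and preconditioning strategies using Generalized locally Toeplitz tools -- part I: analysis of the preconditioners and numerical validation. arXiv:2602.04603.

\bibitem{partII} A. Rifqui, A. Ratnani and S. Serra-Capizzano. Block Schwarz methods and preconditioning strategies using Generalized locally Toeplitz tools -- part II: analysis of the preconditioned matrix-sequences and numerical validation. arXiv:2612.31702.

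\bibitem{ST} E. B. Saff and V. Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

\bibitem{TW} A. Toselli and O. Widlund. \emph{Domain Decomposition Methods: Algorithms and Theory}. Springer, 2005.

\bibitem{Tran} T. Tran. Overlapping additive Schwarz preconditioners for boundary element methods. \emph{J. Integral Equations Appl.} 12 (2000).

\bibitem{Widom} H. Widom. Hankel matrices. \emph{Trans. Amer. Math. Soc.} 121 (1966).

\bibitem{Yafaev} D. R. Yafaev. Spectral and scattering theory for perturbations of the Carleman operator. \emph{St. Petersburg Math. J.} 25 (2014).

\end{thebibliography}

\end{document}
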